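# Tight Depth and Bit-Cost Bounds for Exact Branch-Free Generalized Shortest Paths Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized network, each arc scales the flow it carries by a multiplier. Oldham and Pratt extended the Floyd-Warshall and matrix multiplication algorithms to such networks using a semiring whose operations branch. We show that, without branching, exhaustive enumeration is essentially optimal on every graph. Our programs use the binary operations $\min,\max,+,-,\times,\div$ and must return the exact optimal cost, also when solutions tie. For an $n$-vertex graph with $\alpha$ augmented paths and $\kappa$ simple cycles, the least possible depth is $\lg\alpha+O(\log n)$, regardless of the number of processors. A program with rational constants must write $\Omega(\kappa)$ bits on some input of polynomial length, which is tight up to a polynomial factor. Hence no branch-free algorithm for the problem is strongly polynomial.

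## 1 Introduction

A generalized network assigns each arc $a$ a cost $c(a)$ and a multiplier $\mu(a)$. Sending one unit into the arc costs $c(a)$ and delivers $\mu(a)$ units. Multipliers below one describe physical losses or the discounting of later payments. The generalized shortest paths problem (GSP) asks for the cheapest way to dispose of one unit supplied at a source, and the all-sources problem (ASGSP) asks this for every source. With all multipliers below one, the ASGSP is the problem of solving a deterministic Markov decision process in which each action has its own discount.

The classical dynamic programs for ordinary shortest paths are *branch-free*. Once the graph is known, they apply a fixed sequence of additions and minima to the costs. Floyd-Warshall uses $O(n^3)$ operations, and repeated squaring has depth $O(\log^2 n)$.

Oldham and Pratt [OP99] observed that no closed semiring was known for the GSP and supplied one, made of lower envelopes of lines. Its elements can be superpolynomially large, and its operations merge lists and select pieces according to comparisons. Could a better semiring, or any other recurrence, restore the simple form of the ordinary algorithms? We prove that none can do so efficiently, even with subtraction, multiplication and division available.

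**Previous Work** The GSP has strongly polynomial sequential algorithms [CM94, HN94, Old99]. Oldham and Pratt solve the ASGSP in $O(\log^4 n)$ time with $n^{O(\log n)}$ processors, building on the algorithm of Lueker, Megiddo, and Ramachandran [LMR90] for the dual problem. All of these algorithms branch. In contrast, Karp's minimum cycle mean algorithm [Kar78] is branch-free, as is its extension by Madani, Thorup, and Zwick [MTZ10] to networks in which all arcs have the same multiplier.

Foschini, Hershberger, and Suri [FHS14] showed that the envelopes can have $n^{\Omega(\log n)}$ pieces. This limits algorithms that list envelopes, but not other representations. Mulmuley and Shah [MS01] used a similar count to prove an $\Omega(\log n)$ time bound for ordinary shortest paths on a PRAM without bit operations and with a limited number of processors.

Much stronger bounds are known for programs without subtraction. Jukna and Seiwert [JS19] proved that minimum spanning trees require superpolynomial $(\min,+)$ circuits. Hertrich and Stargalla [HSt26] proved lower bounds for tropical circuits that may also multiply by positive constants. Subtraction adds considerable power: it gives polynomial-size branch-free programs for spanning trees [FGK16, HS25] and maximum flows [HS25]. Hertrich and Sering [HS25] single out lower bounds for such programs, equivalently for ReLU networks, as a major challenge. Logarithmic depth bounds are known for integer or decimal weights [HHL23, AHM25]. Counting linear pieces gives larger depth bounds for rapidly oscillating functions [Tel16], but that count applies equally to programs that branch.

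**Our Contribution** For every graph, we determine the branch-free complexity of the GSP under the three measures in Table 1. Here $n$ and $m$ count vertices and arcs, $\alpha$ counts augmented paths from the source, and $\kappa$ counts simple cycles.

| measure | allowed besides min and max | lower bound | enumeration achieves |
|---|---|---|---|
| depth | all differentiable binary operations, real constants | $\lg\alpha$ | $\lg\alpha+O(\log n)$ |
| bits written | $+,-,\times,\div$, rational constants | $\Omega(\kappa)$ | $\kappa\cdot\mathrm{poly}(\text{input length})$ |
| operations | $+,-,\times,\div$, real constants, degree at most $\Delta$ | $\kappa/(2\Delta)$ | $O(n^2\kappa+mn)$ with $\Delta=O(n)$ |

Table 1: Bounds for Exact Branch-Free Programs.

On the complete digraph, the optimal depth is $n\lg n-O(n)$, and $\Omega((n-1)!)$ bits must be written. We also construct a sparse planar network with fixed $O(\log n)$-bit multipliers that requires depth $\Omega(n/\log n)$ and $2^{\Omega(n/\log n)}$ bits. With branching, the same network is solved in $O(\log^2 n)$ time by polynomially many processors.

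The proofs examine one input, at which all solutions tie. Near that input a branch-free program behaves like a linear circuit with switches, and this one circuit must produce the flow of every augmented path. Linearizing programs with minima and maxima is standard in algorithmic differentiation [Gri13]. Bounding a linear circuit through the products of weights along its paths is an idea of Shoup and Smolensky [SS97]. Primes absent from the denominators of weights are used in [AHM25], and our explicit network uses the counting argument of Gallagher's larger sieve [Gal71].

The bounds concern exact programs that accept costs of any precision and never divide by zero. These conditions matter. Value iteration approximates the answer without branching, and $|x|/x$ simulates a branch if ties may be ignored. We do not decide whether the GSP is in NC. For programs of unrestricted degree, our superpolynomial bound on the *number* of operations is conditional (Theorem 8(b)).

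**Outline of the Paper** Section 2 defines the problem and the programs. Section 3 describes what a program must contain at a tie. Section 4 derives the lower bounds, constructs the explicit network, and gives the matching programs and the consequence for semirings.

## 2 Generalized Shortest Paths and Branch-Free Programs

An instance consists of

- a directed graph $G=(V,A)$, possibly with loops and parallel arcs, with a source $s$,
- multipliers $\mu:A\to(0,1)$, and
- costs $c:A\to\mathbf R$.

We assume that every vertex is reachable from $s$ and has an outgoing arc. Restricting the multipliers to $(0,1)$ only strengthens the lower bounds. A *flow* is a function $f:A\to\mathbf R_{\ge0}$ satisfying

$$\sum_{a\text{ leaving }v}f(a)-\sum_{a\text{ entering }v}\mu(a)f(a)=\begin{cases}1&\text{if }v=s,\\0&\text{otherwise.}\end{cases}\tag{1}$$

We write $\mathrm{opt}(c)$ for the least value of $\langle c,f\rangle=\sum_a c(a)f(a)$ over all flows.

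The multiplier $\mu(W)$ of a walk $W=a_1\cdots a_j$ is the product of the $\mu(a_i)$, and its cost is $c(W)=\sum_i\mu(a_1\cdots a_{i-1})c(a_i)$. An *augmented path* $L$ is a simple path from $s$, possibly empty, together with one arc from its last vertex to one of its vertices. Every vertex of $L$ has one outgoing arc in $L$. Following these arcs from $s$ gives an infinite walk $a_1a_2\cdots$ and the flow

$$f_L(a)=\sum_{i:\,a_i=a}\mu(a_1\cdots a_{i-1}).\tag{2}$$

If $a$ lies on the cycle $C$ of $L$, and $P$ is the path in $L$ from $s$ to the tail of $a$, then

$$f_L(a)=\frac{\mu(P)}{1-\mu(C)}.\tag{3}$$

Every simple cycle is the cycle of some augmented path, so $\kappa\le\alpha$. The complete digraph has $(n-1)!\le\kappa\le\alpha\le 3\,n!$.

**Theorem 1 ([Old99], [OP99, Theorem 1])** *For every $c$, $\mathrm{opt}(c)=\min_L\langle c,f_L\rangle$, where $L$ ranges over the augmented paths.*

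We call the positive costs $c^*(a)=1-\mu(a)$ the *tie*.

**Lemma 2** *For all $e\in\mathbf R^A$ and $t\ge0$, $\mathrm{opt}(c^*+te)=1+t\cdot\mathrm{opt}(e)$. For each augmented path $L$, there is a nonempty open set of vectors $e$ with $\mathrm{opt}(e)=\langle e,f_L\rangle$.*

**Proof:** Summing (1) over all vertices gives $\langle c^*,f\rangle=1$ for every flow, which proves the first claim. For the second, let $e$ be zero on $L$ and one elsewhere. Every other augmented path uses an arc outside $L$, so $L$ is strictly cheapest. It remains so under small changes of $e$. □

A *branch-free program*, or simply a *program*, is a finite sequence of gates, the last of which is the output. Each gate is

- an input $c(a)$ or $\mu(a)$, or a real constant,
- the minimum or maximum of two earlier gates, or
- a function of two earlier gates that is differentiable on its open domain.

Each operand is joined to its gate by a *wire*. The *depth* is the greatest number of wires on a directed path. It equals the parallel running time when processors are unlimited.

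A program is *arithmetic* if its differentiable operations are $+,-,\times,\div$. It is *rational* if, in addition, its constants are rational. The *bit cost* of a rational program on a rational input is the total length of all gate values, written as reduced fractions. A strongly polynomial algorithm has bit cost polynomial in the input length.

On a given run of an arithmetic program, replace each minimum and maximum by the operand it selects. Each gate then computes a rational function of the inputs. The program has *degree at most* $\Delta$ if, on every run, these functions have numerators and denominators of degree at most $\Delta$ in lowest terms.

A program *solves* $(G,\mu)$ if, for these fixed multipliers and all $c$ in some neighborhood of $c^*$, every gate is defined and the output is $\mathrm{opt}(c)$. Such a program may be designed with full knowledge of $\mu$.

A program *solves* $G$ if it is defined and correct for all rational multipliers and all positive rational costs. The real inputs on which a program is defined form an open set, and all gate values are continuous there. Thus a program that solves $G$ also solves $(G,\mu)$ for all $\mu$ in an open set containing every rational choice of multipliers.

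## 3 Programs at a Tie

In this section, we show that the numbers a program computes at $c^*$ must account for the flows of all augmented paths at once.

Run the program on $c^*$ and give each wire a *weight*. A wire entering a minimum or maximum has weight one. Any other wire has as its weight the partial derivative of its gate with respect to that operand. A *route* is a directed path of wires from a cost input to the output, and its weight is the product of its wires' weights. A program of depth $d$ has at most $2^d$ routes.

**Theorem 3** *Suppose a program solves $(G,\mu)$. For every augmented path $L$, there is a set of routes such that, for each arc $a$, the routes of the set that start at $c(a)$ have total weight $f_L(a)$.*

**Proof:** A *setting* $\sigma$ chooses one incoming wire for each minimum and maximum gate. Let $\Pi_\sigma$ be the program in which these gates copy the chosen operands. Call $\sigma$ *tight* if, in the original program at $c^*$, each such gate has the same value as its chosen operand.

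If $\sigma$ is tight, then by induction all gates of $\Pi_\sigma$ have their original values at $c^*$. Hence $\Pi_\sigma$ is defined near $c^*$ and is differentiable there as a function of the costs. Let $g_\sigma$ be its gradient at $c^*$. By the chain rule, $g_\sigma(a)$ is the total weight of the routes from $c(a)$ that enter minimum and maximum gates only through chosen wires.

Fix $e\in\mathbf R^A$ and run the original program on $c^*+e/i$ for large integers $i$. There are finitely many settings, so some $\sigma$ describes infinitely many of these runs. Gate values are continuous, so this $\sigma$ is tight. For those $i$, Lemma 2 gives

$$\Pi_\sigma(c^*+e/i)-\Pi_\sigma(c^*)=\mathrm{opt}(e)/i.$$

Therefore $\langle e,g_\sigma\rangle=\mathrm{opt}(e)$.

The open set that Lemma 2 provides for $L$ is thus covered by the finitely many subspaces $\{e:\langle e,g_\sigma-f_L\rangle=0\}$ with $\sigma$ tight. One of them must be the whole space, so $g_\sigma=f_L$ for some tight $\sigma$. □

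The proof uses only two properties of minimum and maximum gates: they copy an operand, and their values are continuous. It therefore also covers any conditional assignment whose result is continuous in the costs. It applies unchanged to gates with more than two operands.

**Corollary 4** *If an arithmetic program solves $(G,\mu)$, then every $f_L(a)$ lies in the ring generated by the nonzero gate values at $c^*$ and their reciprocals.*

**Proof:** A wire entering a gate with operand values $x,y$ has weight $\pm1$, $x$, $y$, $1/y$, or $-x/y^2$. The last two occur only at a division, where $y\ne0$. Apply Theorem 3. □

### 3.1 Cycle Primes

Let the multipliers be rational. A prime $q$ *belongs to* a simple cycle $C$ if $q$ divides no numerator or denominator of any multiplier and $\mu(C)\equiv1\pmod q$. A *cycle prime* is a prime that belongs to some simple cycle.

**Lemma 5** *Let $q_1,\dots,q_K$ be distinct cycle primes, $K\ge1$, and let $\beta$ be the total bit length of the multipliers.*

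*(a) Every rational program solving $(G,\mu)$ has bit cost at least $\sum_i\lg q_i$ at $c^*$.*

*(b) Every program solving $(G,\mu)$ has at least $K/(\beta\lg(K+1))$ routes.*

**Proof:** (a) If $q$ belongs to $C$, then $q$ divides the reduced denominator of the flow value (3). The fractions with denominators prime to $q$ form a ring. By Corollary 4, $q$ must therefore divide the numerator or denominator of some nonzero gate value. The product of all these numerators and denominators is then a nonzero multiple of $q_1\cdots q_K$.

(b) The numerator of $1-\mu(C)$ is a positive integer below $2^\beta$, so at most $\beta$ primes belong to any one cycle. Repeatedly take a prime on the list that belongs to no cycle chosen so far, and choose a cycle to which it belongs. After renumbering, we obtain cycles $C_1,\dots,C_r$ with $K/\beta\le r\le K$, where $q_i$ belongs to $C_i$ but to no earlier cycle.

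Let $z_i$ be a flow value (3) for $C_i$. Then $q_i$ divides the denominator of $z_i$ but not that of $z_j$ for $j<i$. The $2^r$ subset sums of the $z_i$ are consequently distinct. Indeed, if $i$ is the largest index at which two subsets differ, the difference of their sums has $q_i$ in its denominator.

Suppose there are $N$ routes. By Theorem 3, each $z_i$ is the total weight of a set of routes. Each subset sum is therefore a combination of the $N$ route weights with coefficients in $\{0,\dots,r\}$. Hence $2^r\le(r+1)^N$, and $N\ge r/\lg(r+1)\ge K/(\beta\lg(K+1))$. □

## 4 Bounds for Generalized Shortest Path Algorithms

In this section, we prove the bounds of Table 1, beginning with depth.

**Theorem 6** *Every program solving $G$ has at least $\alpha$ routes, and hence depth at least $\lg\alpha$.*

**Proof:** Choose multipliers, algebraically independent over $\mathbf Q$, for which the program solves $(G,\mu)$. Associate with each route from $c(a)$ the vector in $\mathbf R^A$ that has the route's weight in coordinate $a$ and zeros elsewhere. By Theorem 3, the span of these vectors over $\mathbf Q$ contains every $f_L$. It suffices to show that the $f_L$ are linearly independent over $\mathbf Q$.

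Suppose $\sum_L r_Lf_L=0$ with rational $r_L$. By algebraic independence, this is an identity of rational functions of the multipliers, and so an identity of the power series (2). Among all coordinates of $f_L$ there is exactly one monomial of degree $n$, namely $\mu(a_1\cdots a_n)$. Since $L$ has at most $n$ arcs, the variables in this monomial are exactly those of the arcs of $L$. Different augmented paths have different arc sets, so these monomials are distinct. Every $r_L$ is therefore zero. □

For example, a chain of $n-1$ pairs of parallel arcs ending in a loop already requires depth $n-1$. If gates may have $p$ operands, the theorem gives $p^d\ge\alpha$ for depth $d$. Polylogarithmic depth on this chain then requires $p\ge2^{n/\log^{O(1)}n}$.

We next show that suitable short multipliers create many cycle primes.

**Theorem 7** *Every graph $G$ has rational multipliers $\mu$ of $O(\log(\kappa+m))$ bits each with the following properties. Every rational program solving $(G,\mu)$ has bit cost $\Omega(\kappa)$ at $c^*$. Every program solving $(G,\mu)$ has depth at least $\lg\kappa-O(\log m)$.*

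**Proof:** Let $Q=32(\kappa+m)$. Set $\mu(a)=1/M_a$, where the $M_a$ are independent and uniform in $\{2,\dots,4Q+1\}$. Fix a prime $q\in(Q,2Q]$. Each residue of $M_a$ modulo $q$ has probability within $1/(4Q)$ of $1/q$, hence between $1/(4Q)$ and $2/Q$.

Let $E_C$ be the event that $q$ belongs to $C$, and fix an arc $a$ of $C$. With probability at least $1-2m/Q\ge1/2$, the prime $q$ divides no $M_b$ with $b\ne a$. Given such values, one nonzero residue of $M_a$ makes $E_C$ occur. Thus $\Pr[E_C]\ge1/(8Q)$.

If $C$ and $C'$ are different simple cycles, each has an arc that the other lacks. Once all other multipliers are fixed, each of these two arcs has at most one residue consistent with $E_C\cap E_{C'}$. Thus $\Pr[E_C\cap E_{C'}]\le4/Q^2$. By inclusion-exclusion,

$$\Pr[q\text{ is a cycle prime}]\ge\frac{\kappa}{8Q}-\frac{2\kappa^2}{Q^2}\ge\frac{\kappa}{16Q}.$$

By Chebyshev's estimates, $(Q,2Q]$ contains $\Omega(Q/\log Q)$ primes. Some choice of multipliers therefore has $\Omega(\kappa/\log Q)$ cycle primes in this interval. Lemma 5(a) gives bit cost $\Omega(\kappa)$.

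Since $\kappa\le2^m$, we have $\log Q=O(m)$ and $\beta=O(m^2)$. Lemma 5(b) gives $\Omega(\kappa/m^4)$ routes, which proves the depth bound. □

The input in Theorem 7 has length $O(m^2)$. Taking $G$ complete shows that no branch-free algorithm for the GSP is strongly polynomial.

A machine with unit-cost real arithmetic is not charged for long numbers. For such a machine we bound the number of gates, unconditionally when the degree is limited and conditionally otherwise. For $F\in\mathbf Z[z]$, let $\tau(F)$ be the least number of additions, subtractions and multiplications that produce $F$ from $1$ and $z$. The *$\tau$-conjecture* of Shub and Smale [SS95] asserts that a nonzero $F$ has at most $(1+\tau(F))^{O(1)}$ integer roots.

**Theorem 8** *(a) Every arithmetic program of degree at most $\Delta$ that solves $G$ has at least $\kappa/(2\Delta)$ gates.*

*(b) If the $\tau$-conjecture holds, every arithmetic program that solves the complete digraph and whose only constant is $1$ has $n^{\Omega(n)}$ gates.*

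**Proof:** (a) Let $\mathbf F$ be the field generated by the program's constants. Choose multipliers, algebraically independent over $\mathbf F$, for which the program solves $(G,\mu)$. Substituting $c(a)=1-\mu(a)$ expresses each gate value at $c^*$ as a quotient of polynomials in $\mathbf F[\mu]$ of degree at most $\Delta$.

Each polynomial $1-\mu(C)$ is irreducible, because it is linear in any one of its variables with coprime coefficients. No two of these polynomials are proportional, and none divides a monomial. By (3) and Corollary 4, each of them divides the numerator or denominator of some nonzero gate value. One gate accounts for at most $2\Delta$ of them.

(b) Assign the first $m$ primes $p_a$ to the arcs. Let $\mu(a)=z/p_a$ if $a$ leaves $s$, and $\mu(a)=1/p_a$ otherwise. Take $z$ transcendental and close enough to $1/2$ that the program solves $(G,\mu)$.

Suppose the program has $S$ gates. Represent each value at $c^*$ by a numerator and denominator in $\mathbf Z[z]$, without cancelling. An arithmetic gate takes at most four ring operations, a minimum or maximum copies a pair, and an input takes $O(\log n)$ operations. The product $F$ of all denominators and all nonzero numerators is nonzero, and $\tau(F)=O(S+n^2\log n)$.

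A simple cycle $C$ through $s$ is an augmented path. The flow on its first arc is $M_C/(M_C-z)$, where $M_C=\prod_{a\in C}p_a$. By Corollary 4 this value lies in $\mathbf Z[z,1/F]$, which forces $F(M_C)=0$. The integers $M_C$ are distinct, and there are at least $(n-1)!$ of them. The conjecture now gives $S=n^{\Omega(n)}$. □

### 4.1 An Explicit Network

The multipliers in Theorem 7 are random and may have polynomially many bits. The following network is explicit, has small multipliers, and is easy for an algorithm that branches.

Let $p_1<\dots<p_k$ be the first $k$ primes, and put

$$\rho_i=\frac{p_i}{p_i-1},\qquad \gamma=\frac1{(k+1)^2},\qquad X=p_1\cdots p_k,\qquad \ell=4\lceil\lg X\rceil.$$

The vertices are $s=v_0,v_1,\dots,v_k=u_1,u_2,\dots,u_\ell$. There are

- three arcs from $v_{i-1}$ to $v_i$, with multipliers $\left(\frac{i}{i+1}\right)^2\rho_i^{\,\epsilon}$ for $\epsilon=-1,0,1$,
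- an arc from $u_j$ to $u_{j+1}$ with multiplier $\gamma^2$, for $j<\ell$, and
- an arc from each $u_j$ to $s$ with multiplier $\gamma$.

Since $p_i\ge i+1$, we have $1<\rho_i\le(i+1)/i$, so every multiplier is below one. The network is planar and has $n=O(k\log k)$ vertices and $O(n)$ arcs. Its multipliers have $O(\log k)$ bits. The multipliers of its simple cycles are exactly the numbers

$$\gamma^{2j}\prod_{i=1}^k\rho_i^{\,\epsilon_i},\qquad 1\le j\le\ell,\quad\epsilon_i\in\{-1,0,1\}.\tag{4}$$

**Theorem 9** *Every rational program solving this network has bit cost $\Omega(2^k)$ at $c^*$, and every program solving it has depth at least $k-O(\log k)$. With branching, $\mathrm{opt}(c)$ can be computed in $O(\log^2n)$ time on a CREW PRAM with unit-cost arithmetic and polynomially many processors.*

**Proof:** Let $B=2^k$. For $I\subseteq\{1,\dots,k\}$, define the integer

$$b_I=\prod_{i\in I}p_i\prod_{i\notin I}(p_i-1)\in[1,X].$$

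Each ratio $b_I/b_J$ has the form $\prod_i\rho_i^{\,\epsilon_i}$ with $\epsilon_i\in\{-1,0,1\}$. If $i$ is the largest index at which $I$ and $J$ differ, then $p_i$ occurs in this ratio with exponent $\pm1$. Hence the $B$ integers $b_I$ are distinct.

Let $q\in(B/2,B]$ be prime. For large $k$ we have $q>p_k\ge k+1$, so $q$ divides no $b_I$ and no numerator or denominator of a multiplier. Suppose $q$ is not a cycle prime. By (4), the $\ell+1$ sets

$$\{\gamma^{2j}b_I\bmod q: I\subseteq\{1,\dots,k\}\},\qquad j=0,\dots,\ell,$$

are pairwise disjoint. They have equal size, so the $b_I$ occupy at most $B/(\ell+1)$ residue classes. By the Cauchy-Schwarz inequality, at least $B(\ell+1)$ ordered pairs $(I,J)$ satisfy $b_I\equiv b_J\pmod q$. At least $B\ell$ of these pairs have $I\ne J$.

On the other hand, a nonzero difference $b_I-b_J$ has at most $(\lg X)/(k-1)$ prime factors above $B/2$. The number of primes in $(B/2,B]$ that are not cycle primes is therefore at most

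$$\frac{B^2\lg X}{(k-1)B\ell}\le\frac{B}{4(k-1)}.$$

By the prime number theorem, the interval contains $(1+o(1))B/(2k\ln2)$ primes. For large $k$, at least $B/(3k)$ of them are cycle primes. Since $\beta=k^{O(1)}$, Lemma 5 gives both lower bounds.

For the upper bound, every augmented path is a cycle through $s$. Thus $\mathrm{opt}(c)$ is the fixed point of the envelope $x\mapsto\min_C(c(C)+\mu(C)x)$. By [OP99, Theorem 2], the minimum or composition of two envelopes with $t$ pieces in total has at most $t$ pieces and takes $O(\log t)$ time on $O(t)$ processors. Use one balanced tree to compose the envelopes of the $k$ triples, and another to take the minimum over the $\ell$ paths from $u_1$ to $s$. Compose the two results and intersect with the identity line. All these envelopes have $O(n)$ pieces, so the total time is $O(\log^2n)$. □

In a ReLU network, each wire on a route has weight $\pm1$ or one of the network's own weights. By Theorem 3, a rational ReLU network computing $\mathrm{opt}(c)$ exactly for this example must have every cycle prime in the denominator of some weight. Its description therefore has $2^{\Omega(n/\log n)}$ bits, although the function is concave, piecewise linear, and computable in strongly polynomial time.

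### 4.2 Running Times

Two enumeration programs give the last column of Table 1.

**Theorem 10** *Every graph $G$ is solved by a rational program of depth $\lg\alpha+O(\log n)$. It is also solved, for all sources at once, by a rational program of degree $O(n)$ with $O(n^2\kappa+mn)$ gates, each of whose values has length polynomial in the input length.*

**Proof:** The first program evaluates each $\langle c,f_L\rangle$ in depth $O(\log n)$ using balanced products and sums. It then takes the minimum with a balanced tree.

The second program computes $c(C)/(1-\mu(C))$ for each simple cycle $C$ and each starting vertex on $C$. Let $x_0(v)$ be the least such value starting at $v$. For $i=1,\dots,n-1$, set

$$x_i(v)=\min\Bigl(x_{i-1}(v),\ \min_{a=(v,w)}\bigl(c(a)+\mu(a)x_{i-1}(w)\bigr)\Bigr).$$

Undefined terms are omitted, and which terms these are depends only on $G$. Every term is the cost of a flow from $v$, and $x_{n-1}(v)$ takes every augmented path from $v$ into account. By Theorem 1 it is the optimal cost. Each gate holds part of an expression $c(W)+\mu(W)c(C)/(1-\mu(C))$ involving $O(n)$ arcs, which gives the bounds on degree and length. □

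Finally, we return to the two schemes of [OP99]. Call an implementation of a semiring *branch-free* if its elements are stored as real vectors, and if initialization, $\oplus$, $\odot$, and the final extraction of costs are programs in our sense. The vectors may have any length, and the programs may depend on $n$ and on the iteration.

**Corollary 11** *Suppose the Floyd-Warshall or matrix multiplication algorithm, over a branch-free implementation of a semiring, solves the ASGSP exactly on the complete digraph.*

*(a) If the implementation is rational, then on some input of polynomial length one of its operations has bit cost at least $n!/n^{O(1)}$.*

*(b) For matrix multiplication with sums evaluated by balanced trees, one of its operations has depth $\Omega(n/\log n)$.*

**Proof:** Substituting the implementation into either algorithm gives a program that solves $G$. Both algorithms perform $O(n^3\log n)$ operations, so (a) follows from Theorem 7 and $\kappa\ge(n-1)!$. In the matrix multiplication algorithm, any chain of dependent operations has length $O(\log^2n)$. Theorem 6 requires total depth $\Omega(n\log n)$, which gives (b). □
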